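\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{algorithm2e,framed}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\INorm}[1]{\left\|#1\right\|_{\infty}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newenvironment{Proof}{\noindent {\em Proof:}}{\hspace*{\fill}\mbox{$\diamond$}\medskip}

\begin{document}

\title{Electrical Flows, Graph Sparsification, and \\ Linear Equation Solving in the Maximum Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Solving a Laplacian linear system on a sparsified graph gives a solution that is accurate in the energy norm. Its individual entries can still be far from the true ones. We ask whether a sparse subgraph, chosen without looking at the right-hand side, can be accurate at every vertex. Our main result is that every connected weighted graph on $n$ vertices has a random reweighted subgraph with $O(n\log n/\epsilon^2+n\log^2 n/\epsilon)$ edges such that, for each right-hand side, the two solutions satisfy $\INorm{\tilde x-x}\le\epsilon\INorm{x}$ with high probability. The size does not depend on the weights, the diameter, or the condition number. Our second result is that $\Omega(n\log n/\epsilon^2)$ edges are necessary, so the size is optimal for $n^{-1/5}\le\epsilon\le 1/\log n$. We also show that sampling by statistical leverage does not give this guarantee: with $n\cdot\mathrm{polylog}(n)$ samples, its error can be $n^{1/4-o(1)}$ times as large as the solution.
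\end{abstract}

\section{Introduction}

A spectral sparsifier of a graph~\cite{ST11,SS08} can replace the graph in a system of linear equations. Drineas and Mahoney~\cite{DM10} analyzed the most direct form of this idea: sample $O(n\epsilon^{-2}\log(n/\epsilon))$ edges according to their statistical leverage scores, and solve the sampled system once. The result has relative error $\epsilon$ in the energy norm.\footnote{We take the energy norm to be $(x^TLx)^{1/2}$. The parameter $\epsilon$ of~\cite{DM10} refers to its square.} That norm measures differences across edges. What one reads from a solution, however, is often a single entry, such as a voltage or the score of a vertex, and small errors on edges can accumulate across the graph. In this paper we study how many edges are needed to make every entry accurate.

Our main result, in Section~\ref{sxn:alg}, is that a nearly linear number of edges always suffices. To our knowledge, no subquadratic bound was previously known for general weighted graphs. The proof uses a property of electrical flows that we establish in Section~\ref{sxn:flows}. Our second result, in Section~\ref{sxn:lower}, is a lower bound that matches the leading term of the upper bound. There we also show that leverage score sampling is worse by a polynomial factor.

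\subsection{Laplacians and electrical flows}

Let $G=(V,E)$ be a connected graph with $n\ge2$ vertices, $m$ edges, and edge weights $w_e>0$. We write $\one_v$ for a standard basis vector and $\one$ for the all-ones vector. For $e=\{u,v\}$, let $\chi_e=\one_u-\one_v$, with either orientation. The Laplacian of $G$ is $L=\sum_e w_e\chi_e\chi_e^T$, and $L^\dagger$ is its pseudoinverse. The \emph{leverage score} of $e$ is $w_e\chi_e^TL^\dagger\chi_e$, its weight times its effective resistance. These scores sum to $n-1$.

Let $E_v$ be the set of edges at $v$. An \emph{incidence} is a pair $(v,e)$ with $e\in E_v$, and $\sum_{v,e}$ denotes a sum over the $2m$ incidences. A vector of potentials $g\in\R^V$ drives the current
$$\nabla_{v,e}\,g=w_e(g_v-g_u)$$
out of $v$ along $e=\{u,v\}$. We collect these currents in the vector $\nabla_v g\in\R^{E_v}$, whose entries sum to $(Lg)_v$. For a matrix $X\in\R^{V\times N}$ we use the same notation column by column, so that $\nabla_vX$ is a matrix with rows $\nabla_{v,e}X\in\R^N$. We write $|X|_1$ for the sum of the absolute values of the entries of $X$. Logarithms are natural, and all hidden constants are absolute.

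\subsection{The problem and earlier work}

\begin{problem}\label{prob:main}
\textsc{[Sparsification in the maximum norm]}
Given $G$ and $\epsilon,\delta\in(0,1/2)$, construct a random reweighted subgraph with few edges, and with Laplacian $\tilde L$, that has the following property. For each fixed $b\in\R^V$, the vectors $x=L^\dagger b$ and $\tilde x=\tilde L^\dagger b$ satisfy
\begin{equation}\label{eqn:goal}
\INorm{\tilde x-x}\le\epsilon\INorm{x}
\end{equation}
with probability at least $1-\delta$.
\end{problem}

As in~\cite{DM10}, the subgraph is drawn without reference to $b$, and the guarantee is stated for a fixed $b$. Both features matter here. If $b$ is known, Carath\'eodory's theorem gives a reweighted subgraph with at most $n-1$ edges and $\tilde Lx=Lx$. If~(\ref{eqn:goal}) must hold for all $b$ at once, then $\Omega(n^2)$ edges are needed (Theorem~\ref{thm:lower}).

Spectral approximation alone does not solve Problem~\ref{prob:main}. Take a path with unit weights, let the entries of $x$ alternate between $+1$ and $-1$, and change the weights alternately to $1+\gamma$ and $1-\gamma$. Then $(1-\gamma)L\preceq\tilde L\preceq(1+\gamma)L$, but the errors in the potential drops all have the same sign, and $\INorm{\tilde x-x}=\Omega(\gamma n)$. A black-box use of the sparsifiers of size $O(n/\gamma^2)$ due to Batson, Spielman, and Srivastava~\cite{BSS09} therefore saves no edges. The later notions of Eulerian and singular value approximation~\cite{APP23,Ana26,PSZZ26} again bound bilinear forms in norms of energy type. Sketches of $L$ and $L^\dagger$~\cite{JS18,CGP18} preserve the value of a quadratic form at a fixed vector. The entrywise solvers of Ghadiri, Nguyen, and Yang~\cite{GNY25} concern the time needed to solve the original system, rather than the size of a graph that can replace it.

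The closest work in its aim is that of Price, Song, and Woodruff~\cite{PSW17} on $\ell_\infty$ guarantees for overconstrained regression, $\min_x\|Ax-b\|_2$. They prove such a guarantee for the subsampled randomized Hadamard transform, and they show that it fails for leverage score sampling. Their sketches mix rows, so they do not produce graphs, and their error bound scales with $\|A^\dagger\|_2$ and the optimal residual.

\subsection{Solving Laplacian systems in the maximum norm}

We solve Problem~\ref{prob:main} with
$$O\left(\frac{n\log(n/\delta)}{\epsilon^2}+\frac{n\log^2(n/\delta)}{\epsilon}\right)$$
edges. The subgraph is also a spectral sparsifier, so it retains the energy norm guarantee. The same distribution works when any fixed nonnegative diagonal matrix is added to both Laplacians, as happens in regularized and grounded systems.

The algorithm repeatedly picks an edge and either deletes it or doubles its weight. It compensates on the other edges, so as to preserve $O(\log n)$ linear functions of the weights at each vertex. These functions are chosen to capture most of every electrical flow through the vertex, and only the remainder of a flow contributes to the error. We need two bounds on this remainder. An $\ell_2$ bound controls the variance of each entry of the solution; it has no logarithmic loss, which is why the leading term is optimal. An $\ell_1$ bound controls the bias that arises because inversion is not linear (see~\cite{DLDM21} for this effect in spectral form).

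Sparsification by a walk under linear constraints comes from the discrepancy literature~\cite{RR20,JRT24,LWZ24}. Moving one coordinate while others compensate is in the spirit of the Gram--Schmidt walk~\cite{BDGL18}, and our proof of the spectral guarantee follows the martingale analysis of~\cite{KPPS17}. Our contribution lies in the choice of constraints and in the analysis of the inverse in the maximum norm.

\section{An algorithm for sparsification in the maximum norm}\label{sxn:alg}

This section presents the algorithm, proves its accuracy, and then considers its cost.

\subsection{The main algorithm}

The constraints come from the following lemma, which is proved in Section~\ref{sxn:flows}.

\begin{lemma}\label{lem:structure}
There is a constant $C_1\ge1$ for which the following holds. Let $G$ be a connected weighted graph, and put
$$\theta=C_1n/m,\qquad \alpha=C_1\log^{3/2}n.$$
There are a set $F\subseteq E$ of at least $3m/4$ edges, each with leverage score at most $\theta$, and subspaces $W_v\subseteq\R^{E_v}$ of dimension at most $C_1\log n$, with this property. For every $g\in\R^V$ with $\|Lg\|_1\le2$, there are vectors $p_v,q_v\in\nabla_vg+W_v$, for $v\in V$, such that
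\begin{equation}\label{eqn:pq}
\sum_{v,e}|p_{v,e}|\le\alpha,\qquad
\sum_{v,e:\,e\in F}q_{v,e}^2\le\theta,\qquad
\max_{v,e:\,e\in F}|q_{v,e}|\le\theta .
\end{equation}
\end{lemma}

We extend vectors in $\R^F$ by zero to all of $E$. The relative changes of weight that we allow form the subspace
$$\mathcal K=\{\xi\in\R^F:\ \xi|_{E_v}\perp W_v\text{ for all }v\in V\}.$$
The next lemma provides many vectors in $\mathcal K$ that are close to standard basis vectors.

\begin{lemma}\label{lem:moves}
Let $\lambda=32\,\theta\log n$, and suppose that $\lambda\le1/16$. There is a symmetric matrix $Y\in\R^{F\times F}$ with all its columns in $\mathcal K$ such that
\begin{equation}\label{eqn:Y}
0\preceq Y\preceq I,\qquad \tr(I-Y)\le m/8,\qquad \sum_{f\ne e}Y_{ef}^2\le\lambda\quad\text{for all }e\in F.
\end{equation}
For any such $Y$, the set $F_0=\{e\in F:Y_{ee}\ge1/2\}$ has at least $m/2$ elements.
\end{lemma}

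\begin{Proof}
The orthogonal complement $\mathcal K^\perp$ in $\R^F$ has dimension $d\le C_1n\log n=\lambda m/32$. Apply Theorem~\ref{thm:coherence} of the Appendix to a basis of $\mathcal K^\perp$. It gives a diagonal matrix $0\preceq D\preceq I$, with at most $d/\lambda$ diagonal entries different from one, such that the orthogonal projection $P$ onto $D\mathcal K^\perp$ has $P_{ee}\le\lambda$ for all $e$. Set $Y=D(I-P)D$. Then $0\preceq Y\preceq I$, and $Y$ vanishes on $\mathcal K^\perp$. Also,
$$\sum_{f\ne e}Y_{ef}^2\le\sum_fP_{ef}^2=P_{ee}\le\lambda,\qquad
\tr(I-Y)=\tr(I-D^2)+\tr(DPD)\le\frac d\lambda+d\le\frac m{16}.$$
Finally, (\ref{eqn:Y}) implies that at most $m/4$ diagonal entries of $Y$ are below $1/2$.
\end{Proof}

\begin{algorithm}[h]
\begin{framed}
\textbf{Input:} A connected weighted graph $G$ on $n$ vertices, and $\epsilon,\delta\in(0,1/2)$.

\textbf{Output:} The Laplacian $\tilde L$ of a reweighted subgraph of $G$.

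\begin{enumerate}
\item Set $\ell=\log(n/\delta)$ and $r=\lceil Cn(\ell/\epsilon^2+\ell^2/\epsilon)\rceil$, for a sufficiently large constant $C$.
\item \textbf{While} the current graph has $m>r$ edges \textbf{do}
\begin{itemize}
\item Find $F$, $(W_v)$, $Y$, and $F_0$ for the current graph (Lemmas~\ref{lem:structure} and~\ref{lem:moves}).
\item Pick $e\in F_0$ and $s\in\{-1,+1\}$ uniformly and independently.
\item Let $\xi=s\,Y\one_e/Y_{ee}$, and replace every weight $w_f$ by $(1+\xi_f)w_f$.
\item Remove $e$ if its weight is now zero.
\end{itemize}
\item Return the Laplacian of the current graph.
\end{enumerate}
\end{framed}
\caption{Sparsifying a graph while preserving each entry of the solution.}\label{alg:main}
\end{algorithm}

In Algorithm~\ref{alg:main}, the choice of $r$ ensures that $\lambda\le1/16$, and hence that $\theta\le1/300$, in every iteration. By~(\ref{eqn:Y}) and the bounds $|F_0|\ge m/2$ and $Y_{ee}\ge1/2$, the random vector $\xi$ satisfies
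\begin{equation}\label{eqn:xi1}
|\xi_e|=1,\qquad \sum_{f\ne e}\xi_f^2\le4\lambda,
\end{equation}
\begin{equation}\label{eqn:xi2}
\E[\xi]=0,\qquad \E[\xi\xi^T]\preceq\frac8mY^2\preceq\frac8mI,\qquad
\E\big[\xi_f^2\,1_{\{e\ne f\}}\big]\le\frac{8\lambda}m\quad\text{for each fixed }f.
\end{equation}
In particular, $|\xi_f|\le1/2$ for $f\ne e$. An iteration thus removes exactly one edge if $s=-1$, and none if $s=+1$.

\subsection{Accuracy of the approximation}

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:main} returns the Laplacian $\tilde L$ of a connected reweighted subgraph of $G$ with at most $r$ edges. Fix any $b\in\R^V$ and any diagonal matrix $\Lambda\succeq0$, possibly zero, and let $x=(L+\Lambda)^\dagger b$ and $\tilde x=(\tilde L+\Lambda)^\dagger b$. Then, with probability at least $1-\delta$,
$$\INorm{\tilde x-x}\le\epsilon\INorm{x}\qquad\text{and}\qquad(1-\epsilon)L\preceq\tilde L\preceq(1+\epsilon)L .$$
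\end{theorem}

\begin{Proof}
We first analyze a single iteration that starts from a connected graph. For now, $L$, $w$, $m$, and $x$ refer to this graph, and expectations are over $e$ and $s$. The new Laplacian is $L'=L+L_\xi$, where $L_\xi=\sum_f\xi_fw_f\chi_f\chi_f^T$. Let
$$T=(L+\Lambda)^\dagger L_\xi,\qquad \eta=2\theta+\sqrt{8\lambda\theta}=O\big(n\sqrt{\log n}/m\big).$$
Note that $\eta\le1/2$.

Fix a vertex $z$ and let $g=(L+\Lambda)^\dagger\one_z$. If $\Lambda=0$, then $Lg=\one_z-\one/n$. Otherwise $L+\Lambda$ has an entrywise nonnegative inverse, and $Lg=\one_z-\Lambda g$, where $\Lambda g$ is nonnegative and sums to one because $\one^TL=0$. In both cases $\|Lg\|_1\le2$. Let $p$ and $q$ be given by Lemma~\ref{lem:structure} for this $g$; they do not depend on $\xi$. Since $\xi\in\mathcal K$, we have
\begin{equation}\label{eqn:T}
T_{zv}=(L_\xi g)_v=\sum_{f\in E_v}\xi_f\,\nabla_{v,f}\,g=\sum_{f\in E_v}\xi_f\,p_{v,f}=\sum_{f\in E_v}\xi_f\,q_{v,f}.
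\end{equation}
As $\xi$ vanishes outside $F$, the sums below may be restricted to $f\in F$.

\medskip\noindent\emph{The size of a step.}
Separate the two incidences of $e$, and apply the Cauchy--Schwarz inequality to the others. By (\ref{eqn:pq}) and~(\ref{eqn:xi1}),
\begin{equation}\label{eqn:rows}
\sum_v|T_{zv}|\le\sum_{v,f}|\xi_f||q_{v,f}|\le2\theta+\sqrt{8\lambda}\sqrt\theta=\eta .
\end{equation}
This holds for every $z$, so $I+T$ is invertible. The columns of $L_\xi$ are orthogonal to $\one$, so $L'+\Lambda=(L+\Lambda)(I+T)$. The case $\Lambda=0$ shows that $L'$ has rank $n-1$, which means that the new graph is connected. The new solution $x'=(L'+\Lambda)^\dagger b$ satisfies $(I+T)x'=x$. (When $\Lambda=0$, both sides are orthogonal to $\one$ and have the same image under $L$.) Hence $\Delta=x'-x$ obeys
\begin{equation}\label{eqn:Delta}
\Delta=-Tx-T\Delta ,
\end{equation}
and (\ref{eqn:rows}) gives
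\begin{equation}\label{eqn:size}
\INorm{\Delta}\le2\eta\INorm{x}.
\end{equation}

\medskip\noindent\emph{The variance of a step.}
Let $\sigma^2=\max_v\E[\Delta_v^2]$. By~(\ref{eqn:T}), $(Tx)_z=\sum_{f\in F}\xi_fc_f$, where $c_f=\sum_{v\in f}q_{v,f}x_v$. Since $\sum_{f\in F}c_f^2\le2\theta\INorm{x}^2$, eqn.~(\ref{eqn:xi2}) gives $\E[(Tx)_z^2]\le16\theta\INorm{x}^2/m$. For the other term in~(\ref{eqn:Delta}), the Cauchy--Schwarz inequality and $\|\xi\|_2^2\le2$ give
$$(T\Delta)_z^2\le2\|\xi\|_2^2\sum_{v,f:\,f\in F}q_{v,f}^2\Delta_v^2\le4\sum_{v,f:\,f\in F}q_{v,f}^2\Delta_v^2 .$$
Thus $\E[(T\Delta)_z^2]\le4\theta\sigma^2$. Maximizing over $z$, we get $\sigma\le4\sqrt{\theta/m}\INorm{x}+2\sqrt\theta\,\sigma$, and so
\begin{equation}\label{eqn:var}
\sigma^2\le\frac{64\,\theta}{m}\INorm{x}^2=O\Big(\frac n{m^2}\Big)\INorm{x}^2 .
\end{equation}

\medskip\noindent\emph{The bias of a step.}
We now use the expression for $T$ in terms of $p$. Since $\E[T]=0$,
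$$\E[\Delta_z]=-\E[(T\Delta)_z]=-\sum_{v,f}p_{v,f}\,\E[\xi_f\Delta_v].$$
The event $e=f$ has probability at most $2/m$. We use~(\ref{eqn:size}) on this event. On its complement we use the Cauchy--Schwarz inequality with (\ref{eqn:xi2}) and~(\ref{eqn:var}). This gives
$$\big|\E[\xi_f\Delta_v]\big|\le\frac{4\eta}m\INorm{x}+\sqrt{\frac{8\lambda}m}\;\sigma\le\frac{12\eta}m\INorm{x}.$$
Therefore
\begin{equation}\label{eqn:bias}
\big|\E[\Delta_z]\big|\le\frac{12\,\alpha\eta}m\INorm{x}=O\Big(\frac{n\log^2n}{m^2}\Big)\INorm{x}.
\end{equation}

\medskip\noindent\emph{The spectral effect of a step.}
Let $u_f=\sqrt{w_f}\,L^{\dagger/2}\chi_f$ and $M=L^{\dagger/2}L_\xi L^{\dagger/2}=\sum_f\xi_fu_fu_f^T$. The nonzero eigenvalues of $M$ are those of $L^\dagger L_\xi$, so $\|M\|_2\le\eta$ by~(\ref{eqn:rows}) with $\Lambda=0$. For $f\in F$, the leverage score $\|u_f\|_2^2$ is at most $\theta$. By~(\ref{eqn:xi2}), every vector $y$ satisfies
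$$\E\|My\|_2^2\le\frac8m\sum_{f\in F}\|u_f\|_2^2\,(u_f^Ty)^2\le\frac{8\theta}m\|y\|_2^2 .$$
In other words,
\begin{equation}\label{eqn:spec}
-\eta L\preceq L_\xi\preceq\eta L,\qquad \E[L_\xi L^\dagger L_\xi]\preceq\frac{8\theta}mL .
\end{equation}

\medskip\noindent\emph{Summing over the iterations.}
Let $L_t$, $x_t$, and $m_t$ be the Laplacian, the solution, and the number of edges after $t$ iterations. If $x_0=0$, then every $x_t$ is zero, so we may assume that $\INorm{x_0}=1$. For $r<m\le m_0$, let $N_m$ be the number of iterations that begin with $m$ edges. The $N_m$ are independent geometric variables of mean two, and $\E\exp(aN_m)\le\exp(3a)$ for $0\le a\le1/4$. Hence $\E\exp(\frac{r^2}4\sum_mN_m/m^2)\le\exp(3r/4)$. By Markov's inequality,
\begin{equation}\label{eqn:time}
\sum_{t:\,m_t>r}m_t^{-2}\le\frac4r
\end{equation}
except with probability $\exp(-r/4)$.

Let $\tau$ be the first time $t$ at which one of the following holds:
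$$m_t\le r,\qquad \sum_{i\le t}m_i^{-2}>\frac4r,\qquad \INorm{x_t-x_0}>\epsilon,\qquad \big\|L_0^{\dagger/2}(L_t-L_0)L_0^{\dagger/2}\big\|_2>\epsilon .$$
For $t<\tau$ we have $\INorm{x_t}\le2$ and $L_t\preceq2L_0$, and hence also $L_0^\dagger\preceq2L_t^\dagger$. Moreover, $\sum_{t<\tau}m_t^{-2}\le4/r$.

Fix $z$, and write $(x_{\min(t,\tau)}-x_0)_z$ as a martingale plus the sum of the conditional means of its increments. By~(\ref{eqn:bias}), that sum has absolute value $O(n\ell^2/r)$, which is at most $\epsilon/2$ when $C$ is large. By (\ref{eqn:size}) and~(\ref{eqn:var}), the martingale has increments of size $O(n\sqrt\ell/r)$ and total conditional variance $O(n/r)$. By~(\ref{eqn:spec}), the same two bounds hold in spectral norm for the matrix martingale $L_0^{\dagger/2}(L_{\min(t,\tau)}-L_0)L_0^{\dagger/2}$. Theorem~\ref{thm:freedman} shows that the probability that any of these $n+1$ martingales reaches $\epsilon/2$ in norm is at most
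$$4n\exp\left(-\Omega\Big(\frac{\epsilon^2r}{n(1+\epsilon\sqrt\ell)}\Big)\right)\le4n\exp(-5\ell)\le\frac\delta2 .$$
If none of them does, then neither of the last two stopping conditions holds at time $\tau$. If (\ref{eqn:time}) holds as well, then $m_\tau\le r$. In that case $L_\tau$ is the output, and it has both required properties. Since $\exp(-r/4)\le\delta/2$, the theorem follows.
\end{Proof}

Theorem~\ref{thm:main} also covers problems in which the values of $x$ are prescribed on a fixed nonempty set $S$. For $v\in S$, take $\Lambda_{vv}=K$, let $b_v$ be $K$ times the prescribed value, and let $K\to\infty$. The bound passes to the limit because the distribution of $\tilde L$ does not depend on $K$. In addition, by a union bound, one subgraph serves any fixed list of polynomially many systems at the cost of a constant factor in its size.

\subsection{Running time}

The expected number of iterations is at most twice the number of edges of $G$. In each iteration, the objects of Lemma~\ref{lem:structure} can be found with polynomially many least-squares problems and linear programs, as Section~\ref{sxn:flows} shows. Finding $Y$ is a semidefinite program: maximize $\tr Y$ subject to the other conditions of Lemma~\ref{lem:moves}. The proof of that lemma shows that an additive error of $m/16$ in the optimum is acceptable. The algorithm thus uses an expected polynomial number of real arithmetic operations and of linear and semidefinite programs of polynomial size. This is far more than the cost of solving one Laplacian system. Theorem~\ref{thm:main} is a statement about how far a graph can be compressed, and it does not give a faster solver.

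\section{Electrical flows around a vertex}\label{sxn:flows}

In this section we prove Lemma~\ref{lem:structure}. We first bound the volume spanned by vector-valued currents at a vertex. We then convert this bound into low-rank approximations, and finally we make the approximations accurate for every source of current.

\subsection{A volume inequality}

For a matrix $A$ with columns $a_1,\ldots,a_k\in\R^N$, let $\vol(A)=\vol(a_1,\ldots,a_k)=\det(A^TA)^{1/2}$. The following lemma is a relative of Serre's compensated integrability inequalities~\cite{Ser18,Ser21}. These use optimal transport to bound determinants of a positive tensor by its divergence, including for tensors supported on a graph. We use the same principle, in the form of a partition of a cube into cells of equal volume~\cite{AHA98}, to get a bound that does not depend on $N$.

\begin{lemma}\label{lem:volume}
For every $X\in\R^{V\times N}$, there are numbers $h_{v,e}\ge0$ with $\sum_{v,e}h_{v,e}\le2|LX|_1$ such that, for every $v\in V$, every $k\ge1$, and all $e_1,\ldots,e_k\in E_v$,
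$$\vol(\nabla_{v,e_1}X,\ldots,\nabla_{v,e_k}X)\le n\prod_{j=1}^kh_{v,e_j}.$$
\end{lemma}

\begin{Proof}
We may assume that the rows $X_v$ are distinct. The general case follows by perturbing $X$ and taking a convergent subsequence of the arrays $h$. Let $y$ be uniform on $[-1/2,1/2]^N$, and for $\psi\in\R^V$ define
$$\Gamma(\psi)=\E\Big[\max_v\big(\langle X_v,y\rangle+\psi_v\big)\Big]-\frac1n\sum_v\psi_v .$$
This function is continuous, is unchanged when a constant is added to $\psi$, and is at least $\max_v\psi_v-\frac1n\sum_v\psi_v$. It therefore has a minimizer, which we fix. The vertex $J$ that attains the maximum is almost surely unique, so $\partial\Gamma/\partial\psi_v=\Prob[J=v]-1/n$. It follows that $J$ is uniform on $V$.

Let $Z_{v,e}=\langle\nabla_{v,e}X,y\rangle+\nabla_{v,e}\psi$. This variable is nonnegative on the event $J=v$. Put $\mu_{v,e}=\E[Z_{v,e}\mid J=v]$. Since $\one^TL\psi=0$,
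$$\sum_{v,e}\mu_{v,e}=\sum_v\big\langle(LX)_v,\E[y\mid J=v]\big\rangle\le\frac12|LX|_1 .$$
Now fix $v$ and $e_1,\ldots,e_k$, and suppose that the volume $\omega$ in the statement is positive. By Theorem~\ref{thm:ball}(a), the vector $(Z_{v,e_j})_{j\le k}$ has a density bounded by $2^{k/2}/\omega$. Conditioned on $J=v$, it lies in the nonnegative orthant and has a density bounded by $n2^{k/2}/\omega$. In particular, each $\mu_{v,e_j}$ is positive. Jensen's inequality, followed by integration over the orthant, gives
$$\exp(-k)\le\E\Big[\exp\Big(-\sum_jZ_{v,e_j}/\mu_{v,e_j}\Big)\ \Big|\ J=v\Big]\le\frac{n2^{k/2}}\omega\prod_j\mu_{v,e_j}.$$
Since $\sqrt2\exp(1)<4$, we may take $h=4\mu$.
\end{Proof}

\subsection{Low-rank approximation of the currents}

The factor $n$ in Lemma~\ref{lem:volume} is shared among $k$ vectors, so it costs only a constant per vector once $k\ge\log n$. To pass from $\ell_2$ to $\ell_1$ we rescale the coordinates at random, in a way that derives from the $1$-stable sketches of Indyk~\cite{Ind06}.

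\begin{lemma}\label{lem:lowrank}
Let $X\in\R^{V\times N}$, let $k\ge1$ be an integer, and let $i\in\{1,2\}$. There are matrices $R_v\in\R^{E_v\times N}$ such that $\nabla_vX-R_v$ has rank less than $k$ for every $v$, and whose rows satisfy
$$\sum_{v,e}\|R_{v,e}\|_i\le\kappa_i\,n^{1/k}\,|LX|_1,\qquad\text{where }\kappa_2=O(1),\quad\kappa_1=O\big(\sqrt k\,\log(2N)\big).$$
\end{lemma}

\begin{Proof}
Given $v$ and $e_1,\ldots,e_k\in E_v$, write $a_j=\nabla_{v,e_j}X$, and let $d_j$ be the $\ell_i$ distance from $a_j$ to the span of $a_1,\ldots,a_{j-1}$. It suffices to find numbers $h^*_{v,e}\ge0$, with sum at most $\kappa_in^{1/k}|LX|_1$, such that
\begin{equation}\label{eqn:product}
\prod_{j=1}^kd_j\le\prod_{j=1}^kh^*_{v,e_j}
\end{equation}
for all such choices. To see this, start at each $v$ with the subspace $U_v=\{0\}$. As long as some row $\nabla_{v,e}X$ is at distance greater than $h^*_{v,e}$ from $U_v$, add that row to $U_v$. By~(\ref{eqn:product}), fewer than $k$ rows are added. Then let $R_{v,e}$ be the difference between $\nabla_{v,e}X$ and a nearest point of $U_v$.

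For $i=2$, the left side of~(\ref{eqn:product}) equals $\vol(a_1,\ldots,a_k)$. We take $h^*=n^{1/k}h$, with $h$ from Lemma~\ref{lem:volume}.

For $i=1$, let $\gamma_1,\ldots,\gamma_N$ be independent standard Gaussians, and let $S$ be the diagonal matrix with entries $S_z=\lceil1/|\gamma_z|\rceil$. Then $\Prob[S_z>t]\le1/t$ for integers $t\ge1$, and so $\E\min(S_z,4N)\le2+\log(4N)$. By a union bound and Markov's inequality, the event
$$\mathcal E=\Big\{\max_zS_z\le4N\ \text{ and }\ |LXS|_1\le4\big(2+\log(4N)\big)|LX|_1\Big\}$$
has probability at least $1/2$. For each of the finitely many $S$ in $\mathcal E$, let $h^S$ be given by Lemma~\ref{lem:volume} for $XS$. Put $\bar h=\E[h^S\mid\mathcal E]$. The entries of $\bar h$ sum to $O(\log(2N))|LX|_1$.

Let $A$ have columns $a_1,\ldots,a_k$. We may assume that they are independent, since otherwise~(\ref{eqn:product}) is trivial. The ratio of two independent standard Gaussians is a Cauchy variable, so for real $t$,
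$$\E\exp(-t^2S_z^2/2)\le\E\exp\big(-t^2/(2\gamma_z^2)\big)=\exp(-|t|).$$
Let $B=\{\beta\in\R^k:\|A\beta\|_1\le1\}$, and let $|B|$ denote its volume. Then
\begin{align*}
\E\big[\vol(SA)^{-1}\big]&=(2\pi)^{-k/2}\int_{\R^k}\E\exp\big(-\|SA\beta\|_2^2/2\big)\,d\beta\\
&\le(2\pi)^{-k/2}\int_{\R^k}\exp\big(-\|A\beta\|_1\big)\,d\beta=(2\pi)^{-k/2}\,k!\,|B| .
\end{align*}
Let $\mathcal D\subseteq B$ be the ellipsoid of Theorem~\ref{thm:ball}(b), and let $\omega_k$ be the volume of the Euclidean unit ball. The Euclidean norm with unit ball $\mathcal D$ dominates $\beta\mapsto\|A\beta\|_1$. Gram--Schmidt orthogonalization of the standard basis in this norm therefore gives lengths at least $d_1,\ldots,d_k$, and so $|\mathcal D|\le\omega_k/\prod_jd_j$. Theorem~\ref{thm:ball}(b) now yields $k!\,|B|\le2^kk^{k/2}/\prod_jd_j$. Consequently,
$$\E\big[\vol(SA)^{-1}\mid\mathcal E\big]\le2k^{k/2}\Big/\prod_jd_j .$$
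We apply Jensen's inequality, Lemma~\ref{lem:volume}, and Jensen's inequality again:
$$\log\Big(n\prod_j\bar h_{v,e_j}\Big)\ge\E\Big[\log\Big(n\prod_jh^S_{v,e_j}\Big)\,\Big|\,\mathcal E\Big]\ge\E\big[\log\vol(SA)\mid\mathcal E\big]\ge\log\frac{\prod_jd_j}{2k^{k/2}} .$$
Thus (\ref{eqn:product}) holds with $h^*=(2n)^{1/k}\sqrt k\;\bar h$.
\end{Proof}

The matrices $R_v$ can be computed without knowing $h^*$, at the cost of a factor of six. Let $H>0$ be the above bound on the sum of $h^*$. Every point of the box $\mathcal B=h^*+[H/2m,H/m]^{2m}$ has entries at least $H/2m$ and sum at most $3H$. Given any array $h$ with these two properties, run the greedy construction of the $U_v$ with thresholds $2h_{v,e}$. If it adds fewer than $k$ rows at every vertex, the total error is at most $6H$. Otherwise it adds $k$ rows at some $v$, and (\ref{eqn:product}) with the arithmetic-geometric mean inequality gives $\sum_jh'_{v,e_j}/h_{v,e_j}>2k$ for all $h'\in\mathcal B$. This linear inequality separates $h$ from $\mathcal B$. The ellipsoid method therefore reaches a successful $h$ after polynomially many trials.

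\subsection{Proof of Lemma~\ref{lem:structure}}

Let $g^z=L^\dagger\one_z$, so that $\|Lg^z\|_1\le2$. Every $g$ satisfies $\nabla_vg=\sum_z(Lg)_z\nabla_vg^z$. By the triangle inequality it suffices, after increasing $C_1$, to treat the $n$ vectors $g^z$. We construct subspaces for $q$ and for $p$ separately, and let $W_v$ be the sum of all the subspaces constructed at $v$.

\medskip\noindent\emph{The vectors $q_v$ and the set $F$.}
We work in rounds $j=0,1,\ldots$, with parameters $t_j=2^{(5/4)^j}$. Round $j$ starts with a set $Z_j$ of at most $16n/t_j^4$ untreated vertices, where $Z_0=V$, and we stop when this set is empty. Apply Lemma~\ref{lem:lowrank}, with $i=2$ and $k_j=\lceil\log n/\log t_j\rceil$, to the matrix $X$ with columns $g^z$, $z\in Z_j$. Since $n^{1/k_j}\le t_j$, we obtain
$$\sum_{v,e}\|R_{v,e}\|_2\le c\,t_j|Z_j|$$
for a constant $c$. Add the column space of $\nabla_vX-R_v$ to $W_v$.

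Let $\theta_0=Kn/m$, where $K$ is a large constant. Discard every edge $e$ for which $\|R_{v,e}\|_2>\theta_0/t_j^2$ at one of its endpoints $v$. This discards at most $c\,t_j^3|Z_j|/\theta_0\le16cm/(Kt_j)$ edges. Over the incidences of the other edges,
$$\sum\|R_{v,e}\|_2^2\le c\,\theta_0|Z_j|/t_j .$$
Let $Z_{j+1}$ consist of those $z\in Z_j$ whose column contributes more than $c\,\theta_0$ to this sum. Then $|Z_{j+1}|\le|Z_j|/t_j\le16n/t_{j+1}^4$, as required. For $z\in Z_j\setminus Z_{j+1}$, let $q_v$ be column $z$ of $R_v$. It lies in $\nabla_vg^z+W_v$. On the edges that were not discarded, the entries of $q$ are at most $\theta_0$ in absolute value, and their squares sum to at most $c\,\theta_0$.

The set $Z_j$ is empty once $t_j^4>16n$. Since $\log t_j$ grows geometrically, the dimensions $k_j$ used before then sum to $O(\log n)$. Since $\sum_j1/t_j$ converges, at most $m/8$ edges are discarded in all when $K$ is large enough. We also discard the edges with leverage score above $8n/m$, of which there are at most $m/8$. The remaining edges form $F$.

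\medskip\noindent\emph{The vectors $p_v$.}
Here we use local search with an exponential potential. Let $k=\lceil\log n\rceil$. For subspaces $Q_v\subseteq\R^{E_v}$ of dimension less than $k$, let $c_v(z)$ be the $\ell_1$ distance from $\nabla_vg^z$ to $Q_v$, and define
$$c(z)=\sum_vc_v(z),\qquad \Psi=\sum_z\exp(c(z)/2),\qquad \nu_z=\exp(c(z)/2)/\Psi .$$
The flow driven by $g^z$ is acyclic and has total supply less than one. It decomposes into paths of total value less than one, each of which uses at most two edges at $v$. Hence $0\le c_v(z)\le\|\nabla_vg^z\|_1\le2$, and $n\le\Psi\le n\exp(n)$.

Apply Lemma~\ref{lem:lowrank}, with $i=1$, to the matrix with columns $\nu_zg^z$. Taking column spaces as before gives subspaces $Q'_v$ of dimension less than $k$ whose distances $c'_v(z)$ satisfy
$$\sum_v\sum_z\nu_zc'_v(z)\le\alpha_0,\qquad\text{where }\alpha_0=O(\log^{3/2}n).$$
For $a,a'\in[0,2]$ we have $\exp((a'-a)/2)\le(1+a')(1-a/4)\le1+a'-a/4$. Replacing a single $Q_v$ by $Q'_v$ therefore multiplies $\Psi$ by at most
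$$1+\sum_z\nu_z\big(c'_v(z)-c_v(z)/4\big).$$
If $\sum_z\nu_zc(z)>4\alpha_0+4$, then averaging over $v$ shows that one of these replacements multiplies $\Psi$ by at most $1-1/n$. Starting from $Q_v=\{0\}$, we thus reach $\sum_z\nu_zc(z)\le4\alpha_0+4$ after at most $n^2$ replacements. At that point,
$$\max_zc(z)\le2\log\Psi=\sum_z\nu_zc(z)+2\sum_z\nu_z\log\frac1{\nu_z}\le4\alpha_0+4+2\log n .$$
Add $Q_v$ to $W_v$, and for each $z$ let $p_v$ be a vector of least $\ell_1$ norm in $\nabla_vg^z+Q_v$. This proves the lemma.\hspace*{\fill}$\diamond$

\section{Lower bounds and the limits of statistical leverage}\label{sxn:lower}

We now show that the leading term in Theorem~\ref{thm:main} cannot be improved, and that leverage score sampling is far from attaining it. Both proofs use the right-hand side $b=Ly$ for a uniformly random $y\in\{-1,+1\}^V$. The solution is then $x=y-\bar y\one$, where $\bar y$ is the mean of $y$, and $\INorm{x}\le2$.

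\subsection{A lower bound for all sparsifiers}

Drineas and Mahoney~\cite{DM10} asked whether the $n\log n$ in their bound could be lowered to $n$ by a practical method. For the energy norm, subgraphs of that size exist~\cite{BSS09}. For the maximum norm they do not.

\begin{theorem}\label{thm:lower}
Let $G$ be the unweighted complete graph on $n$ vertices, with $n$ sufficiently large, and let $n^{-1/5}\le\epsilon\le1/100$.
\begin{enumerate}
\item[(a)] If a random weighted graph on $V$ with at most $r$ edges satisfies~(\ref{eqn:goal}) with probability at least $2/3$ for each $b$, then $r=\Omega(n\log n/\epsilon^2)$.
\item[(b)] A weighted graph on $V$ that satisfies~(\ref{eqn:goal}) for all $b$ has $\Omega(n^2)$ edges.
\end{enumerate}
\end{theorem}

\begin{Proof}
By averaging, in either case we may fix a graph $\tilde G$ that satisfies~(\ref{eqn:goal}) for at least two thirds of the vectors $y$. Let $\tilde w$ be its weights and $d_v$ its weighted degrees. Call $y$ \emph{good} if~(\ref{eqn:goal}) holds and $|\bar y|\le\epsilon$. By Chebyshev's inequality, $y$ is good with probability at least $0.6$.

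Let $P$ be the matrix that averages over each connected component of $\tilde G$. Since $b=nx$, we have $P\tilde x=0$ and $\tilde L\tilde x=n(x-Px)$. Hence
$$\tilde Ly-ny=\tilde L(x-\tilde x)-nP(x-\tilde x)-n\bar y\one .$$
For good $y$ this gives $|(\tilde Ly)_v-ny_v|\le4\epsilon d_v+3\epsilon n$ at every $v$. More than half of all $y$ are good, so there are two good vectors that differ only at $v$. Subtracting, we get $|d_v-n|\le4\epsilon d_v+3\epsilon n$, and so $n/2\le d_v\le2n$. Every good $y$ therefore satisfies
\begin{equation}\label{eqn:residual}
|(\tilde Ly)_v-ny_v|\le11\epsilon n\qquad\text{for all }v .
\end{equation}

For (b), suppose that some $v$ has at most $n/2-1$ neighbors. Choose $y$ equal to one on $v$ and its neighbors, with $|\bar y|\le1/n$. Then $y$ is good, but $(\tilde Ly)_v=0$, which contradicts~(\ref{eqn:residual}).

For (a), let $D=64r/n$. There are no isolated vertices, so $D\ge32$. Call a vertex \emph{light} if it has at most $D$ neighbors. At most $n/32$ vertices are not light, and their weighted degrees sum to at most $n^2/16$. Thus at most $n/4$ vertices have weight more than $n/4$ to them. It follows that at least $n/2$ light vertices $v$ have weight at least $n/4$ to the set $N_v$ of their light neighbors. Among these, greedily choose a set $I$ of at least $n/(4D^2)$ vertices at pairwise distance at least three in the subgraph induced by the light vertices. The sets $N_v$, for $v\in I$, are disjoint from each other and from $I$.

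Condition on the signs outside these sets. For $v\in I$, the quantity $(\tilde Ly)_v-ny_v$ is then a constant minus $\Sigma_v=\sum_{u\in N_v}\tilde w_{uv}y_u$. The $\Sigma_v$ are independent and symmetric. So the inequalities~(\ref{eqn:residual}) for $v\in I$ fail independently, each with probability at least $\Prob[\Sigma_v>11\epsilon n]$.

To bound this probability, bias the signs in $N_v$ to have mean $\mu=50\epsilon\le1/2$. Under the biased law, $\Sigma_v$ has mean at least $12.5\,\epsilon n$. Each centered sign has kurtosis $(1+3\mu^2)/(1-\mu^2)\le3$, so the centered sum $Z$ has $\E Z^4\le3(\E Z^2)^2$. H\"older's inequality gives $(\E|Z|)^2\ge\E Z^2/3$, and therefore $Z>0$ with probability at least $(\E|Z|/2)^2/\E Z^2\ge1/12$. The density of the biased law with respect to the uniform law has second moment at most $(1+\mu^2)^D$. By the Cauchy--Schwarz inequality, under the uniform law,
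$$\Prob[\Sigma_v>11\epsilon n]\ge\exp(-2500\,\epsilon^2D)/144 .$$
Since~(\ref{eqn:residual}) holds with probability at least $0.6>\exp(-1)$, we conclude that
$$n\le576\,D^2\exp(2500\,\epsilon^2D).$$
If $D\le n^{0.45}$, this gives $D=\Omega(\log n/\epsilon^2)$. If $D>n^{0.45}$, the same bound follows from $\epsilon\ge n^{-1/5}$.
\end{Proof}

\subsection{A lower bound for leverage score sampling}

Let $G_k$ be a chain of $k$ unweighted cliques on $k$ vertices each. Clique $i$ has two \emph{terminals} $s_i$ and $t_i$, and $t_i$ is identified with $s_{i+1}$. Then $n=k(k-1)+1$ and $m=\Theta(n^{3/2})$. Every edge has leverage score $2/k$. With exact scores, the algorithm of~\cite{DM10} thus draws $r$ edges uniformly with replacement and gives each draw the weight $m/r$.

\begin{theorem}\label{thm:leverage}
There are constants $c,C'>0$ for which the following holds when $k$ is large. If $C'n\log n\le r\le m/10$, then there is a vector $b$, with $x\ne0$, such that leverage score sampling of $r$ edges of $G_k$ gives
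$$\INorm{\tilde x-x}\ge c\,\sqrt{n^{3/2}/r}\;\INorm{x}$$
with probability greater than $1/3$.
\end{theorem}

\begin{Proof}
Let $a=r/m$, so that $a\le1/10$ and $ak\ge2C'\log n$. With probability $1-o(1)$, the sample has two properties. First, $\frac12L\preceq\tilde L\preceq\frac32L$, by the matrix Chernoff bound~\cite{Tro12}. Second, for each clique and each of its terminals, at least $ak/2$ nonterminal vertices of the clique are joined in the sample to that terminal and not to the other one. To check the second property, replace the numbers of draws of the edges by independent Poisson variables of mean $a$. Each nonterminal then qualifies independently with probability $(1-\exp(-a))\exp(-a)\ge0.85a$, and the Chernoff bound applies. Conditioning on a total of $r$ draws multiplies the failure probability by only $O(\sqrt r)$.

Fix such a sample. Let $\chi=\one_{s_1}-\one_{t_k}$, $\phi=\tilde L^\dagger\chi$, and $\rho=L\phi-\chi$. For $b=Ly$ we have
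$$\chi^T(\tilde x-x)=\rho^Ty .$$
Consider one clique, with terminals $s,t$ and set of nonterminals $I$. Let $\psi$ be $\phi$ minus its mean over this clique, so that $\rho_I=k\psi_I$. A unit current crosses the clique, so $\psi_s-\psi_t$ is the effective resistance between $s$ and $t$ in the sample. By the first property this is at least $4/(3k)$. One of the terminals, say $s$, thus has $|\psi_s|\ge2/(3k)$. For $u\in I$, the equation $(\tilde L\phi)_u=0$ reads
$$(\tilde L_{II}\psi_I)_u=\tilde w_{us}\psi_s+\tilde w_{ut}\psi_t .$$
Nonzero weights are at least $1/a$, so the second property gives $\|\tilde L_{II}\psi_I\|_2^2\ge2/(9ak)$. Since $\|\tilde L_{II}\|_2\le\frac32\|L_{II}\|_2\le\frac32k$, we get $\|\rho_I\|_2^2\ge8/(81ak)$. Summing over the $k$ cliques yields $\|\rho\|_2^2\ge8m/(81r)$.

Khintchine's inequality $\E|\rho^Ty|\ge\|\rho\|_2/\sqrt2$~\cite{Sza76} and the Paley--Zygmund inequality show that $|\rho^Ty|\ge\|\rho\|_2/15$ with probability at least $0.4$. On this event $\INorm{\tilde x-x}\ge\|\rho\|_2/30$, while $0<\INorm{x}\le2$. Averaging over $y$ gives a fixed $b$ for which this happens with probability at least $0.4-o(1)$.
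\end{Proof}

Leverage scores treat all the edges of $G_k$ alike. In the maximum norm the edges at the terminals matter more than the others, because an error made there shifts the potentials of a whole side of the chain.

\section{Conclusion}

For failure probability $1/3$ and $n^{-1/5}\le\epsilon\le1/\log n$, the worst-case number of edges in Problem~\ref{prob:main} is $\Theta(n\log n/\epsilon^2)$. Two questions remain. The first concerns small constant $\epsilon$, where our bounds are $\Omega(n\log n)$ and $O(n\log^2n)$. The term $n\log^2n/\epsilon$ comes from the bias estimate~(\ref{eqn:bias}), and we do not know whether it is needed. The second is whether such a subgraph can be constructed in nearly linear time. With the present approach, this would require finding the subspaces $W_v$ from few Laplacian solves, and removing a constant fraction of the edges before the subspaces are recomputed.

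\section*{Appendix}

We state here the main results that we have quoted. The first is the coherence-reducing reweighting of Cohen, Lee, Musco, Musco, Peng, and Sidford~\cite[Lemma~1]{CLM15}.

\begin{theorem}\label{thm:coherence}
Let $A$ be a real matrix with $d$ columns, and let $\lambda>0$. There is a diagonal matrix $D$ with entries in $[0,1]$, and with at most $d/\lambda$ diagonal entries different from one, such that every diagonal entry of the orthogonal projection onto the column space of $DA$ is at most $\lambda$.
\end{theorem}

The next two statements are due to Ball. Part~(a) is his bound of $2^{k/2}$ on sections of the unit cube of codimension $k$~\cite{Bal89}; noncentral sections are no larger than central ones, by the Brunn--Minkowski inequality. Part~(b) is his theorem that $\ell_1^k$ has the largest volume ratio among $k$-dimensional subspaces of $L_1$~\cite[Theorem~6]{Bal91}.

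\begin{theorem}\label{thm:ball}
Let $A\in\R^{N\times k}$ have rank $k$.
\begin{enumerate}
\item[(a)] If $y$ is uniform on $[-1/2,1/2]^N$, then $A^Ty$ has a density bounded by $2^{k/2}/\vol(A)$.
\item[(b)] The body $B=\{\beta\in\R^k:\|A\beta\|_1\le1\}$ contains a centered ellipsoid $\mathcal D$ with
$$|B|\le\frac{2^kk^{k/2}}{k!\,\omega_k}\,|\mathcal D| ,$$
where $\omega_k$ is the volume of the Euclidean unit ball of $\R^k$.
\end{enumerate}
\end{theorem}

The last is Freedman's inequality, in the matrix form proved by Tropp~\cite{Tro11}. The scalar case is $d=1$.

\begin{theorem}\label{thm:freedman}
Let $(M_t)$ be a martingale of symmetric $d\times d$ matrices with $M_0=0$, and let $\E_t$ denote conditional expectation at time $t$. Suppose that, almost surely, $\|M_{t+1}-M_t\|_2\le R$ for all $t$ and $\|\sum_t\E_t[(M_{t+1}-M_t)^2]\|_2\le\sigma^2$. Then, for $a>0$,
$$\Prob\big[\|M_t\|_2\ge a\text{ for some }t\big]\le2d\exp\left(-\frac{a^2/2}{\sigma^2+Ra/3}\right).$$
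\end{theorem}

\begin{thebibliography}{99}
\small

\bibitem{APP23} A.~Ahmadinejad, J.~Peebles, E.~Pyne, A.~Sidford, and S.~Vadhan. Singular value approximation and sparsifying random walks on directed graphs. In \emph{FOCS}, 2023.

\bibitem{Ana26} E.~Anand. Optimal-size directed singular-value sparsifiers in nearly linear time. arXiv:2611.14342, 2026.

\bibitem{AHA98} F.~Aurenhammer, F.~Hoffmann, and B.~Aronov. Minkowski-type theorems and least-squares clustering. \emph{Algorithmica}, 20, 1998.

\bibitem{Bal89} K.~Ball. Volumes of sections of cubes and related problems. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Mathematics 1376, pages 251--260, 1989.

\bibitem{Bal91} K.~Ball. Volume ratios and a reverse isoperimetric inequality. \emph{J. London Math. Soc.}, 44, 1991. arXiv:math/9201205.

\bibitem{BDGL18} N.~Bansal, D.~Dadush, S.~Garg, and S.~Lovett. The Gram--Schmidt walk: a cure for the Banaszczyk blues. In \emph{STOC}, 2018.

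\bibitem{BSS09} J.~Batson, D.~A. Spielman, and N.~Srivastava. Twice-Ramanujan sparsifiers. In \emph{STOC}, 2009.

\bibitem{CGP18} T.~Chu, Y.~Gao, R.~Peng, S.~Sachdeva, S.~Sawlani, and J.~Wang. Graph sparsification, spectral sketches, and faster resistance computation, via short cycle decompositions. In \emph{FOCS}, 2018.

\bibitem{CLM15} M.~B. Cohen, Y.~T. Lee, C.~Musco, C.~Musco, R.~Peng, and A.~Sidford. Uniform sampling for matrix approximation. In \emph{ITCS}, 2015. arXiv:1408.5099.

\bibitem{DLDM21} M.~Derezi\'nski, Z.~Liao, E.~Dobriban, and M.~W. Mahoney. Sparse sketches with small inversion bias. In \emph{COLT}, 2021.

\bibitem{DM10} P.~Drineas and M.~W. Mahoney. Effective resistances, statistical leverage, and applications to linear equation solving. arXiv:1005.3097, 2010.

\bibitem{GNY25} M.~Ghadiri, H.-A. Nguyen, and J.~Yang. Entrywise approximation for matrix inversion and linear systems. arXiv:2504.19054, 2025.

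\bibitem{Ind06} P.~Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. \emph{J. ACM}, 53, 2006.

\bibitem{JRT24} A.~Jambulapati, V.~Reis, and K.~Tian. Linear-sized sparsifiers via near-linear time discrepancy theory. In \emph{SODA}, 2024.

\bibitem{JS18} A.~Jambulapati and A.~Sidford. Efficient $\tilde O(n/\epsilon)$ spectral sketches for the Laplacian and its pseudoinverse. In \emph{SODA}, 2018.

\bibitem{KPPS17} R.~Kyng, J.~Pachocki, R.~Peng, and S.~Sachdeva. A framework for analyzing resparsification algorithms. In \emph{SODA}, 2017.

\bibitem{LWZ24} L.~C. Lau, R.~Wang, and H.~Zhou. Spectral sparsification by deterministic discrepancy walk. arXiv:2408.06146, 2024.

\bibitem{PSZZ26} R.~Peng, S.~Sachdeva, P.~Zhang, and Y.~Zhao. Nested effective resistance partitions and Eulerian sparsification. arXiv:2612.03239, 2026.

\bibitem{PSW17} E.~Price, Z.~Song, and D.~P. Woodruff. Fast regression with an $\ell_\infty$ guarantee. In \emph{ICALP}, 2017. arXiv:1705.10723.

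\bibitem{RR20} V.~Reis and T.~Rothvoss. Linear size sparsifier and the geometry of the operator norm ball. In \emph{SODA}, 2020.

\bibitem{Ser18} D.~Serre. Divergence-free positive symmetric tensors and fluid dynamics. \emph{Ann. Inst. H. Poincar\'e C}, 35, 2018. arXiv:1705.00331.

\bibitem{Ser21} D.~Serre. Hard spheres dynamics: weak vs strong collisions. \emph{Arch. Ration. Mech. Anal.}, 240, 2021.

\bibitem{SS08} D.~A. Spielman and N.~Srivastava. Graph sparsification by effective resistances. In \emph{STOC}, 2008.

\bibitem{ST11} D.~A. Spielman and S.-H. Teng. Spectral sparsification of graphs. \emph{SIAM J. Comput.}, 40, 2011.

\bibitem{Sza76} S.~J. Szarek. On the best constants in the Khinchin inequality. \emph{Studia Math.}, 58, 1976.

\bibitem{Tro11} J.~A. Tropp. Freedman's inequality for matrix martingales. \emph{Electron. Commun. Probab.}, 16, 2011.

\bibitem{Tro12} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12, 2012.

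\end{thebibliography}

\end{document}
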